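# Minimax Rates for Individualized Causal Effects under Network Interference with Combinatorial Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

When each unit of a network receives one of $d=2^p$ treatment slates, an individualized contrast usually involves slates that no comparable unit has received. For response surfaces with $s$ nonzero Walsh coefficients, Lu, Chi, Hu and Zhang (2026) bound the error of such a contrast by $s\sqrt{p/n}+sb$ plus a nuisance term, where $n$ is the local sample size and $b$ is the localization bias. We first reduce $sb$ to $\sqrt s\,b$, remove the nuisance term, and prove a restricted eigenvalue bound instead of assuming one. For randomized experiments we then construct an estimator whose error, at unit noise and constant overlap, is of order

$$
\frac{s\,\psi}{\sqrt n}+\sqrt s\,b,\qquad 
\psi=\begin{cases}\sqrt{\log(ed/s^2)},& s<\sqrt d,\\ 1/\sqrt{\log(es^2/d)},& s\ge\sqrt d.\end{cases}
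$$

For $s\ge d^{1/2+\epsilon}$, the stochastic term is smaller by a factor of order $p$ than the rate known for the Lasso and for thresholding. In the range $s\,\mathrm{poly}(p)\lesssim n\ll d$, we prove that the stochastic term is minimax optimal. The bias term is also optimal when $n$ is polynomial in $s$.

## 1. Introduction

Online experiments often switch many features at once, and a user's outcome can depend on the features shown to her neighbors. To predict how she would respond to a new combination, one must borrow information from users in similar network environments. One must also extrapolate across combinations, since there are far more combinations than similar users.

Lu et al. (2026) formalize this problem by combining the rooted configurations of Auerbach and Tabord-Meehan (2021) with sparsity in the Walsh basis. Their main finite-sample result (Theorem 5.2 and Corollary 5.3 there) bounds the $\ell_1$ error of a localized Lasso, and hence the error of a contrast, by

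$$
s\sqrt{p/n}+s\,b+s\,\delta_\mu\delta_m. \tag{1}
$$

Here $\delta_\mu$ and $\delta_m$ are nuisance estimation errors, and a restricted eigenvalue condition on the realized design is assumed. We show that all three terms can be improved, and we determine how far.

Three lines of work bear on this question. The first concerns dense linear functionals of sparse vectors. Collier et al. (2017) find the rate $s\sqrt{\log(1+d/s^2)}$ for the sum of a sparse Gaussian mean. For Gaussian regression designs with $s\le d^{\gamma}$, $\gamma<1/2$, Cai and Guo (2017) find the rate $s\sqrt{\log d/n}$; Xie and Huang (2026) study general loadings. For sparse Walsh polynomials without interference, van Doornmalen et al. (2026) show that thresholding attains sup-norm error $\epsilon$ from order $ps^2/\epsilon^2$ samples, which is again the rate $s\sqrt{p/n}$, and they give a matching lower bound. Such a lower bound cannot extend far beyond $s=\sqrt d$, because order $pd/\epsilon^2$ samples suffice to average at every slate. None of these results determines the rate when $\sqrt d<s<n<d$.

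The second line concerns estimation of an unknown null in a sparse Gaussian sequence. Jin and Cai (2007) approach it through characteristic functions. Kotekal and Gao (2024) prove that its minimax rate contains the factor $1/\sqrt{\log(es^2/d)}$, and they report independent work of Carpentier and Verzelen. Section 3 shows that extrapolating to an unseen slate is a problem of this kind. Their analysis uses $d$ independent Gaussian observations, whereas we have $n<d$ observations with unknown, heteroskedastic noise.

The third line concerns misspecified linear models, where a uniform approximation error can be amplified by the square root of the dimension (Du et al., 2020; Lattimore et al., 2020; see also Dong and Yang, 2023, and Maran and Szepesvári, 2026). Our lower bound exhibits this amplification in the Walsh dictionary, with every unit's response surface exactly sparse.

Our contributions are the following.

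- **Unknown propensities.** A localized Lasso with a bias-aware penalty has $\ell_1$ error of order $s\sqrt{p/n}+\sqrt s\,b$. It needs no nuisance estimates and no restricted eigenvalue assumption (Theorem 5.2).
- **Known or approximately known propensities.** A trigonometric correction of the Lasso replaces $\sqrt p$ by $\psi$. For $s\ge d^{1/2+\epsilon}$ the stochastic error becomes $s/\sqrt{np}$, simultaneously over all slates (Theorem 5.3).
- **Optimality.** We prove matching lower bounds on both sides of $s=\sqrt d$ and throughout the transition (Theorem 5.4).

## 2. Problem Formalization

The network on $[N]$ and the covariates $X_j$ are fixed. Unit $j$ receives a slate $T_j\in\{-1,1\}^p$ and has outcome $Y_j$. Its configuration $G_j$ is the rooted ball of radius $R$ around $j$, marked with the slates of the *other* units in the ball. The root's slate is omitted because otherwise $G_j$ would determine $T_j$ and overlap would fail.

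Let $f(t;g,x)$ be the mean response to slate $t$ at configuration $g$ and covariates $x$. The own-treatment, structural and joint contrasts of Lu et al. all have the form $f(t';g',x)-f(t;g,x)$, so it suffices to estimate point values. Fix a target $(g,x)$ and write

$$
f(t)=f(t;g,x)=\sum_{S\subseteq[p]}\alpha_SZ_S(t),\qquad Z_S(t)=\prod_{l\in S}t_l,\qquad f_j(t)=f(t;G_j,X_j).
$$

Let $d=2^p$, let $Z(t)=(Z_S(t))_S$, and let $u$ be the uniform law on slates. For a function $h$ on slates, $\|h\|_2$ is its $L^2(u)$ norm and $\|h\|_{\mathbb A}$ is the $\ell_1$ norm of its Walsh coefficients. Thus $\|h\|_\infty\le\|h\|_{\mathbb A}$.

Unit $j$ has a localization weight $w_j\in[0,1]$ determined by $(j,G_j,X_j)$, such as a kernel of the rooted-graph distance to the target. Put $W=\sum_jw_j$ and $n_{\rm eff}=W^2/\sum_jw_j^2$. For an indicator kernel, both equal the number of units within the bandwidth.

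**Assumption 2.1 (Local interference).** Given all slates, the outcomes are independent, and the law of $Y_j$ depends on the slates only through $(T_j,G_j)$. The noise $\varepsilon_j=Y_j-f_j(T_j)$ is conditionally centered and sub-Gaussian with variance proxy $\sigma^2>0$.

The noise law may vary with the unit and the slate.

**Assumption 2.2 (Localization bias).** $\|f_j-f\|_\infty\le b$ whenever $w_j>0$.

This $b$ is the quantity $\mathrm{bias}_i(b_G)$ of Lu et al., with covariates read as root marks.

**Assumption 2.3 (Overlap).** The units are partitioned in advance into $\chi$ classes, and distinct units in a class are at graph distance greater than $R$. Given the slates outside any one class, the slates inside it are independent, with laws $\pi_j$ satisfying $\min_t\pi_j(t)\ge\kappa/d$, where $0<\kappa\le1$.

The independence requirement holds for independent assignment and for Markov random fields on the network. The propensity $\pi_j$ may depend on covariates, network position and neighbors' slates. For fixed $R$, networks of bounded degree admit bounded $\chi$. A bipartite network with $R=1$ admits $\chi=2$, whatever its degrees.

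**Assumption 2.4 (Approximate sparsity).** There is a set $\mathcal S$ of $s\ge1$ indices with $\sum_{S\notin\mathcal S}|\alpha_S|\le\rho$.

Sparsity is required only at the target. To target the realized configuration of a unit $i$, condition on the slates within distance $R$ of $i$ and give those units weight zero.

## 3. Identification

Given the slates outside the class of $j$, both $w_j$ and $f_j$ are fixed, and the conditional mean of $Y_j$ given $T_j=t$ is $f_j(t)$. A regression of $Y_j$ on $Z(T_j)$ is therefore correctly specified up to $b$, and no residualization is needed.

Lu et al. express overlap through an eigenvalue. Once the constant character, which has zero variance, is dropped, their form agrees with ours.

**Proposition 3.1.** Let $\Sigma_\pi$ be the covariance matrix of $(Z_S(T))_{S\ne\emptyset}$ for $T\sim\pi$. If $\min_t\pi(t)\ge\kappa/d$, then $\lambda_{\min}(\Sigma_\pi)\ge\kappa$. Conversely, $\lambda_{\min}(\Sigma_\pi)\ge\kappa$ implies $\min_t\pi(t)\ge\kappa/(2d)$.

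*Proof.* The eigenvalue bound says that $\mathrm{Var}_\pi h\ge\kappa\,\mathrm{Var}_uh$ for all $h$. This follows from $\pi\ge\kappa u$, since $\mathrm{Var}\,h=\min_c\mathbb E(h-c)^2$. Conversely, taking $h$ to be the indicator of $t$ gives $\pi(t)\ge\kappa d^{-1}(1-d^{-1})$. ∎

Identification in a finite sample is more delicate. Adding $cZ(t)$ to $\alpha$ changes $f$ only at $t$. If no unit receives $t$, the data therefore see the sequence $(\alpha_SZ_S(t))_S$ only up to a common shift. The estimand $f(t)$ is the sum of this sequence, and only sparsity fixes the shift. This is the link with null estimation.

## 4. Estimation

We treat $s,b,\rho,\sigma,\kappa$ as known and fix an error probability $\delta\in(0,1)$.

### 4.1. A localized Lasso with a bias-aware penalty

For a closed set $\mathcal B\subseteq\mathbb R^d$, equal to $\mathbb R^d$ unless stated otherwise, let

$$
\hat\alpha\in\operatorname*{argmin}_{\beta\in\mathcal B}\Big\{\frac1W\sum_jw_j\big(Y_j-\langle\beta,Z(T_j)\rangle\big)^2+\lambda\|\beta\|_1\Big\},\qquad
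\lambda=4\sigma\sqrt{\frac{2\log(4d/\delta)}{n_{\rm eff}}}+b\sqrt{\frac\kappa s}. \tag{2}
$$

Write $\hat f=\langle\hat\alpha,Z\rangle$. The second part of $\lambda$ stops the Lasso from fitting the localization error.

### 4.2. A trigonometric correction

Fix one class and condition on all slates outside it. Let $n$ be the number of its units with $w_j>0$. The correction uses only these units.

**Assumption 4.1 (Working propensities).** For these units we have laws $\hat\pi_j\ge\kappa/d$, fixed under the conditioning, with $|\pi_j(t)/\hat\pi_j(t)-1|\le1/(3p)$ for all $t$.

In a randomized experiment one takes $\hat\pi_j=\pi_j$. Define

$$
\ell=1+\Big|\log\frac{s^2}d\Big|,\qquad 
(\psi,K)=\begin{cases}(\ell^{1/2},\lceil\ell\rceil),&s^2<d,\\(\ell^{-1/2},1),&s^2\ge d,\end{cases}\qquad
\mathcal E=\frac{\sigma s\psi}{\sqrt{\kappa n}}+\sqrt s\,b+\rho,
$$

and put $\omega=s/(300\,\mathcal E)$. Truncating the series for $\arcsin(\sin y)$ gives

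$$
\Psi(y)=\sum_{k=0}^{K-1}\binom{2k}k\frac{\sin^{2k+1}y}{4^k(2k+1)}=\sum_{|l|<2K}c_le^{\mathrm ily},\qquad\Phi(y)=y-\Psi(y).
$$

The function $\Phi$ stays within $\pi/2$ of the identity and is flat at zero. We estimate $\Phi(\omega\alpha_S)/\omega$ in place of $\alpha_S$. This costs a bias of order $1/\omega$ for each active coefficient, while flatness removes the leading noise terms of the inactive ones.

**Algorithm 1 (Corrected localized Lasso).**

1. Retain each of the $n$ units independently with probability $\kappa/(d\hat\pi_j(T_j))$. Put $m=\lfloor\kappa n/6\rfloor$. Let $\mathcal I_1$ be the first $m$ retained units and $\mathcal I_2$ the next $m$.
2. Put $M=b+\sigma\sqrt{2\log(16m/\delta)}$. Compute the pilot (2) on $\mathcal I_1$ with unit weights, with $(\kappa,\delta)$ replaced by $(1/2,\delta/4)$, and with
$$\mathcal B=\{\beta:\ |Y_j-\langle\beta,Z(T_j)\rangle|\le M\text{ for all }j\in\mathcal I_1\}.$$
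If too few units were retained or $\mathcal B$ is empty, return $0$.
3. If $s<d^{1/4}$ or $\sqrt s\,b+\rho>\sigma s\sqrt{p/(\kappa n)}$, return $\check f=\hat f$.
4. For $j\in\mathcal I_2$, let $\widetilde Y_j$ be $Y_j-\hat f(T_j)$ clipped to $[-13M,13M]$. Set
$$
U_S(z)=e^{\mathrm iz\hat\alpha_S}\prod_{j\in\mathcal I_2}\Big(1+\frac{\mathrm iz}m\widetilde Y_jZ_S(T_j)\Big),
$$
$$
\check\alpha_S=\hat\alpha_S+\frac1m\sum_{j\in\mathcal I_2}\widetilde Y_jZ_S(T_j)-\frac1\omega\sum_{|l|<2K}c_lU_S(l\omega).
$$
5. Return $\check f=\langle\check\alpha,Z\rangle$.

The output is real because $c_{-l}=\overline{c_l}$. The cost is one convex program and $O(mdK)$ further arithmetic operations.

The product $U_S(z)$ estimates $e^{\mathrm iz\alpha_S}$ without knowledge of the noise law. Such products go back to McLeish's (1974) proof of the martingale central limit theorem. The general plan of estimating a smooth approximation, and proving optimality by matching moments, follows Lepski et al. (1999) and Cai and Low (2011).

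## 5. Theoretical analysis

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Proofs are in Appendix A.

**Step 1: Overlap controls the realized design.**

**Lemma 5.1 (Tail comparison).** Under Assumption 2.3, with probability at least $1-\delta$, every function $h$ on slates and every $M\ge0$ satisfy

$$
\kappa W\,\big\|(|h|-6M)_+\big\|_2^2\le72\sum_jw_j\big(|h(T_j)|-M\big)_+^2+C\chi\,p\log^2(8N/\delta)\,\|h\|_{\mathbb A}^2.
$$

At $M=0$ this is a restricted eigenvalue bound, valid even though the weights depend on neighbors' slates. The case $M>0$ controls the clipping in Algorithm 1. The proof uses Maurey's sampling argument, as in Schapire et al. (1998) and Haviv and Regev (2017). We have not optimized the logarithms; Burstein et al. (2026) obtain sharper ones for restricted isometry under uniform sampling.

**Step 2: Coefficient error with unknown propensities.**

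**Theorem 5.2 (Localized Lasso).** Under Assumptions 2.1–2.4, the following holds with probability at least $1-\delta$. If $\kappa W\ge C\chi sp\log^2(8N/\delta)$ and $\alpha\in\mathcal B$, then

$$
\|\hat\alpha-\alpha\|_1\le C\mathcal E_1,\qquad\|\hat\alpha-\alpha\|_2\le\frac{C\mathcal E_1}{\sqrt s},\qquad\frac1W\sum_jw_j(\hat f-f)^2(T_j)\le\frac{C\kappa\,\mathcal E_1^2}s,
$$

where

$$
\mathcal E_1=\frac{s\lambda}\kappa+\rho\ \asymp\ \frac{\sigma s}\kappa\sqrt{\frac{\log(4d/\delta)}{n_{\rm eff}}}+\sqrt{\frac s\kappa}\,b+\rho .
$$

The set $\mathcal B$ may depend on the data.

Compared with (1), the bias term is smaller by $\sqrt s$ and the nuisance term is absent. In exchange, the penalty uses $s$ and $b$, and the assumed restricted eigenvalue condition is replaced by Assumption 2.3 and a factor $\chi\log^2N$ in the required sample size.

**Step 3: Contrasts are easier than coefficients.**

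For $s\le d^{1-\epsilon}$, the usual Fano argument shows that no estimator has worst-case $\ell_1$ error of smaller order than $\sigma s\sqrt{p/n}$ (compare Raskutti et al., 2011). Our main upper bound therefore avoids the $\ell_1$ error.

**Theorem 5.3 (Corrected estimator).** Suppose that Assumptions 2.1–2.4 and 4.1 hold and that $\kappa n\ge C_\delta\,sp^3\log^2(2+\kappa n)$.

(a) For every slate $t$, with conditional probability at least $1-\delta$,

$$
|\check f(t)-f(t)|\le C_\delta\,\mathcal E=C_\delta\Big(\frac{\sigma s\psi}{\sqrt{\kappa n}}+\sqrt s\,b+\rho\Big).
$$

(b) Fix $\epsilon>0$ and allow the constants to depend on it. If $s\le d^{1/2-\epsilon}$ or $s\ge d^{1/2+\epsilon}$, the same bound is attained simultaneously over all $t$. In the first case the pilot attains it. In the second it is attained by the pointwise median of $2\lceil1/\epsilon\rceil+1$ runs of Algorithm 1 on disjoint groups of units.

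Applying the theorem to two point values bounds any own-treatment, structural or joint contrast, and gives a finite-sample confidence interval for it. The class with the most positively weighted units has $n\ge n_{\rm eff}/\chi$. By a union bound over classes, $n$ may thus be replaced by $n_{\rm eff}$ when $\chi$ is bounded.

**Step 4: A matching lower bound.**

Let $\mathcal M$ be the following model. We observe $n$ independent pairs $(T_j,Y_j)$, where $T_j$ has a known law $\pi\ge\kappa/d$ and $Y_j=f_j(T_j)+\varepsilon_j$, with noise as in Assumption 2.1. Each of $f,f_1,\dots,f_n$ has at most $s$ nonzero Walsh coefficients, and $\|f_j-f\|_\infty\le b$.

This is a special case of Section 2 with $\rho=0$. Take $n$ disjoint stars, give the leaves weight zero and outcome zero, and condition on their slates. Let the pairs $(G_j,X_j)$ of the centers differ from each other and from the target.

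**Theorem 5.4 (Lower bound).** Suppose that $s\ge C$ and $Csp^3\le\kappa n\le d/100$. For any slates $t\ne t'$, the contrast $\theta=f(t')-f(t)$ satisfies

$$
\inf_{\hat\theta}\ \sup_{\mathcal M}\ \mathbb P\bigg(|\hat\theta-\theta|\ge c\Big\{\frac{\sigma s\psi}{\sqrt{\kappa n}}+\frac{\log s}{\log(\kappa n)}\sqrt s\,b\Big\}\bigg)\ge\frac13 .
$$

Theorems 5.3 and 5.4 together give the rate.

**Corollary 5.5 (Minimax rate).** Fix $\delta<1/3$ and $A>1$. Suppose that $s\ge C$ and $C_\delta sp^3\log^2(2+\kappa n)\le\kappa n\le\min(d/100,s^A)$. Up to constants depending on $\delta$ and $A$, the smallest error for $\theta$ that can be guaranteed over $\mathcal M$ with probability $1-\delta$ is

$$
\frac{\sigma s\psi}{\sqrt{\kappa n}}+\sqrt s\,b.
$$

The restriction $\kappa n\le s^A$ is unnecessary whenever the first term dominates.

**Remark 5.6.** In this range, no contrast can be estimated uniformly at rate $n^{-1/2}$ as $s$ grows. This does not conflict with the normal limit in Theorem 5.5 of Lu et al. Under uniform assignment their debiasing direction is $Z(t')-Z(t)$, which has $d/2$ nonzero entries, so their growth condition requires $n\gg d^2$.

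## 6. Conclusion

In randomized experiments with fewer local units than slates, the minimax error of an individualized contrast changes form at $s=2^{p/2}$. Well below this level, a suitably penalized Lasso is optimal. Well above it, the optimal stochastic error is smaller than the Lasso bound by a factor of order $p$. In both regimes, localization bias need be amplified only by $\sqrt s$.

Several questions remain open. The bias bounds differ by $\log(\kappa n)/\log s$ when $\kappa n$ is superpolynomial in $s$. We do not know whether the faster rate survives completely unknown propensities, or how it should depend on an unbounded $\chi$. The estimators do not adapt to $s$ and $b$, and we have neither tuned their constants nor tested them numerically.

## Appendix A. Proofs for Section 5

### A.1. Two elementary lemmas

**Lemma A.1 (The flattening function).** We have $\sum_l|c_l|\le\pi/2$ and $|\Phi(y)|\le2\min(|y|,y^2)$. For $k\ge1$ we have $|\Phi^{(k)}(y)|\le3(2K)^k$. For $1\le k\le2K$ we also have $|\Phi^{(k)}(y)|\le3(2K)^{k+1}\min(1,|y|)$.

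*Proof.* The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. The Fourier coefficients of each power of $\sin$ have absolute sum one. This gives the first claim, and also $|\Psi(y)|\le\arcsin|\sin y|\le|y|$. Hence $|\Phi(y)|\le2|y|$. On $[0,1]$ we have $\sin y\le\Psi(y)\le y$, so $0\le\Phi(y)\le y^3/6$. Since $\Phi$ is odd, the second claim follows.

Differentiating the Fourier expansion gives $|\Phi^{(k)}|\le1+\frac\pi2(2K)^k\le3(2K)^k$. Near zero, $\Phi$ is the tail of the arcsine series, so $\Phi(y)=O(|y|^{2K+1})$. Thus $\Phi^{(k)}(0)=0$ for $k\le2K$, and the mean value theorem gives the last claim. ∎

**Lemma A.2 (A nearly constant variable with vanishing odd moments).** Let $\nu\ge1$ be odd and $0<\mu\le1/2$. There is a random variable $V$ with $|V|\le\nu$ such that:

1. $\mathbb EV^k=0$ for all odd $k\le\nu$;
2. $\mathbb P(V\ne-\mu)\le3\mu$;
3. $\mathbb E|V|^k\le4\mu(\nu k)^{k/2}$ for $k\ge2$.

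If $\nu=1$, then $\mathbb EV^2=\mu$.

*Proof.* Write $\nu=2r-1$. Let $\zeta$ and $\Pi$ be the sum and the product of $\nu$ independent fair signs, and put $\zeta_*=(-1)^{r+1}\Pi\zeta$. Flipping all signs shows that $\mathbb E[\Pi/(\zeta^2-\mu^2)]=0$. Apply the partial fraction identity $\sum_l(-1)^l\binom\nu l/(y+l)=\nu!/\prod_{l=0}^\nu(y+l)$ at $y=(\mu-\nu)/2$. It gives

$$
D:=\mathbb E\frac{\zeta_*}{\zeta^2-\mu^2}=(-1)^{r+1}\,\mathbb E\frac\Pi{\zeta-\mu}=\frac{\nu!}{\prod_{j=1,3,\dots,\nu}(j^2-\mu^2)}\ge\frac1{2r\vartheta},
$$

where $\vartheta=\binom{2r}r4^{-r}\le(\pi r)^{-1/2}$. Give the point $-\mu$ mass $D$, and give each value $y$ of $\zeta_*$ mass $\mu\,\mathbb P(\zeta_*=y)/(y^2-\mu^2)$. Normalize this measure to obtain the law of $V$.

For odd $k\le\nu$, the function $P(y)=(y^k-\mu^{k-1}y)/(y^2-\mu^2)$ is an odd polynomial of degree below $\nu$. Hence $\mathbb EP(\zeta_*)=\pm\mathbb E[\Pi P(\zeta)]=0$. That is, $\mathbb E[\zeta_*^k/(\zeta^2-\mu^2)]=\mu^{k-1}D$, which proves claim 1.

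The variable $|\zeta|$ takes odd values, each with probability at most $2\vartheta$, and $\zeta^2-\mu^2\ge\frac34\zeta^2$. The normalizing constant is at least $D$. Therefore

$$
\mathbb P(V\ne-\mu)\le\frac\mu D\cdot2\vartheta\cdot\frac43\cdot\frac{\pi^2}8\le\frac{2\pi}3\mu\le3\mu .
$$

Since $1/D\le2\sqrt\nu$, Khintchine's inequality gives

$$
\mathbb E|V|^k\le\mu^k+\frac{4\mu}{3D}\,\mathbb E|\zeta|^{k-2}\le\mu+\frac83\mu\sqrt\nu\,(\nu k)^{k/2-1}\le4\mu(\nu k)^{k/2}.
$$

For $\nu=1$, the variable $V$ equals $1$ with probability $\mu/(1+\mu)$ and $-\mu$ otherwise, so $\mathbb EV^2=\mu$. ∎

### A.2. Proof of Lemma 5.1

It suffices to treat one class, conditionally on the slates outside it. We then replace $\delta$ by $\delta/\chi$, note that $\chi\le N$, and add the inequalities. So assume that the weights are fixed and the slates independent. By homogeneity take $\|h\|_{\mathbb A}=1$. Put $L=\log(8N/\delta)$.

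For each dyadic $z\in[N^{-1/2},1]$, let $r_z=\lceil2z^{-2}\log(8N)\rceil$. Let $\mathcal H_z$ be the set of averages of $r_z$ signed characters, so that $|\mathcal H_z|\le(2d)^{r_z}$. Since $1-e^{-w}\ge w/2$ on $[0,1]$, every fixed set $A$ of slates satisfies

$$
\mathbb E\exp\Big(-\sum_jw_j\mathbb 1_A(T_j)\Big)\le\exp\big(-\kappa Wu(A)/2\big).
$$

By Markov's inequality and a union bound, with probability at least $1-\delta$, all such $z$ and all $h'\in\mathcal H_z$ satisfy

$$
\kappa W\,u(|h'|>2z)\le2\sum_jw_j\mathbb 1\{|h'(T_j)|>2z\}+CpL/z^2. \tag{3}
$$

Work on this event. Sample $r_z$ signed characters according to the coefficients of $h$, and let $h'$ be their average. Hoeffding's inequality gives $\mathbb P(|h'(t)-h(t)|>z)\le1/(4N)$ for each $t$. So the expectation of

$$
\#\{j:|h'-h|(T_j)>z\}+N\,u(|h'-h|>z)
$$

is at most $1/2$. Some $h'\in\mathcal H_z$ is therefore within $z$ of $h$ at every sample point, and also outside a set of $u$-measure at most $1/N$.

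Given $y\in[N^{-1/2},1]$, choose a dyadic $z\in[y,2y)$ and apply (3) to this $h'$. Since $\kappa W/N\le1$, we obtain

$$
\kappa W\,u(|h|>6y)\le2\sum_jw_j\mathbb 1\{|h(T_j)|>y\}+CpL/y^2 .
$$

Multiply by $72(y-M)_+$ and integrate over $[N^{-1/2},1]$. The right side gives at most $72\sum_jw_j(|h(T_j)|-M)_+^2+CpL^2$. The integral of the left side over all of $[0,1]$ equals $\kappa W\|(|h|-6M)_+\|_2^2$, and the omitted interval contributes at most $36\kappa W/N\le36$. ∎

### A.3. Proof of Theorem 5.2

We follow the standard Lasso argument (Bickel et al., 2009), but control the bias in the prediction norm. Put $\Delta=\hat\alpha-\alpha$ and $Q^2=W^{-1}\sum_jw_j\langle\Delta,Z(T_j)\rangle^2$.

Conditionally on the slates, a sub-Gaussian union bound gives $\max_S|W^{-1}\sum_jw_j\varepsilon_jZ_S(T_j)|\le\lambda/4$ with probability at least $1-\delta/2$. Intersect this event with that of Lemma 5.1 at level $\delta/2$. The sample size condition and the case $M=0$ give

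$$
\|\Delta\|_2\le\frac{9Q}{\sqrt\kappa}+\frac{\|\Delta\|_1}{8\sqrt s}. \tag{4}
$$

Compare the objective in (2) at $\hat\alpha$ and at $\alpha$. By Cauchy–Schwarz, the cross term involving $f_j-f$ is at most $2bQ$. Hence

$$
Q^2\le\frac\lambda2\|\Delta\|_1+2bQ+\lambda\big(2\sqrt s\|\Delta\|_2-\|\Delta\|_1+2\rho\big).
$$

Using $2bQ\le Q^2/2+2b^2$ and $b^2\le\lambda^2s/\kappa$, we get

$$
Q^2+\lambda\|\Delta\|_1\le4\lambda\mathcal E_1+4\lambda\sqrt s\|\Delta\|_2 .
$$

By (4), the last term is at most $Q^2/2+648\lambda^2s/\kappa+\lambda\|\Delta\|_1/2$. Thus $Q^2+\lambda\|\Delta\|_1\le1304\,\lambda\mathcal E_1$. All three claims now follow from $\lambda\le\kappa\mathcal E_1/s$ and (4). ∎

### A.4. Proof of Theorem 5.3

In this proof $C$ may depend on $\delta$. Put $L=\log(16m/\delta)$. By the sample size condition, $\kappa n\le7m$, and $m/(sp^3L^2)$ exceeds any constant we require. We also use $\ell\le2p$, $\psi\ge(2p)^{-1/2}$ and $K/\psi\le2\sqrt\ell$.

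**Step 0: thinning and the pilot.** Each unit is retained with probability at least $2\kappa/3$. By Chernoff's bound, at least $2m$ units are retained except with probability $e^{-\kappa n/12}\le\delta/8$.

Condition on the retained set. The retained pairs are independent, and the law of $Y_j$ given $T_j$ is unchanged. The slate $T_j$ has $u$-density $\varrho_j\propto\pi_j/\hat\pi_j$. Assumption 4.1 gives $1/2\le\varrho_j\le2$ and $|\varrho_j-1|\le1/p$.

Except with probability $\delta/8$, we have $|\varepsilon_j|\le M-b$ on $\mathcal I_1$, so that $\alpha\in\mathcal B$. Apply Section A.3 to $\mathcal I_1$, with $N=m$, $\chi=1$, overlap $1/2$ and level $\delta/4$. Its event includes that of Lemma 5.1. These events together have probability at least $1-\delta/2$. Condition on a first fold for which they hold, and put $h=f-\hat f$. Then

$$
\|h\|_{\mathbb A}+\sqrt s\,\|h\|_2\le C\big(\sigma s\sqrt{p/m}+\sqrt s\,b+\rho\big). \tag{5}
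$$

If $s<d^{1/4}$, then $\psi\ge c\sqrt p$. So in both cases where the algorithm stops at line 3, (5) gives $\|h\|_\infty\le C\mathcal E$.

From now on assume that it does not stop there. Then $s\ge d^{1/4}$, $b\le\sigma\sqrt{sp/m}\le\sigma$, $M\le C\sigma\sqrt L$, and the right side of (5) is at most $C\sigma s\sqrt{p/m}$. Both $\alpha$ and $\hat\alpha$ lie in $\mathcal B$, so $|h(T_j)|\le2M$ on $\mathcal I_1$. Lemma 5.1, applied with $2M$, yields

$$
\big\|(|h|-12M)_+\big\|_2^2\le\frac{CpL^2}m\cdot\frac{\sigma^2s^2p}m\le\frac{C\sigma^2s}{mp}. \tag{6}
$$

**Step 1: moments of the clipped residuals.** All indices $j$ now lie in $\mathcal I_2$. Clipping changes the residual by at most $(|h(T_j)|-12M)_++(|\varepsilon_j|-M+b)_+$. Integrating the sub-Gaussian tail bounds the conditional mean of the second term by $\sigma/m$. Therefore

$$
\big|\mathbb E[\widetilde Y_j\mid T_j=t]-h(t)\big|\le b+(|h(t)|-12M)_++\sigma/m .
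$$

Let $\beta_{jS}=\mathbb E[\widetilde Y_jZ_S(T_j)]$. These are the Walsh coefficients of $t\mapsto\varrho_j(t)\mathbb E[\widetilde Y_j\mid T_j=t]$. By Parseval's identity, (5) and (6),

$$
\|\hat\alpha+\beta_j-\alpha\|_2\le\frac{\|h\|_2}p+2\Big(b+\|(|h|-12M)_+\|_2+\frac\sigma m\Big)\le C\Big(b+\sigma\sqrt{\frac s{mp}}\Big)\le\frac{C\mathcal E}{\sqrt s}.
$$

The middle bound also shows that $\eta:=\max_j\|\beta_j\|_2\le C\sigma\sqrt{sp/m}$.

Put $r=\hat\alpha+m^{-1}\sum_j\beta_j-\alpha$ and $y_S=\omega(\alpha_S+r_S)$. We have $\min(|y_S|,y_S^2)\le2\omega|\alpha_S|+4\omega^2r_S^2$, as one sees by considering which of $|\alpha_S|,|r_S|$ is larger. Since $\omega=s/(300\mathcal E)$, it follows that

$$
\omega\|r\|_2\le C\sqrt s,\qquad\omega\rho\le s,\qquad\sum_{S\notin\mathcal S}\min(|y_S|,y_S^2)\le Cs. \tag{7}
$$

Next let $q_j(t)=\varrho_j(t)\mathbb E[\widetilde Y_j^2\mid T_j=t]$. From $|\widetilde Y_j|\le\min(|h(T_j)|,13M)+b+|\varepsilon_j|$ we get $q_j\le12\sigma^2+6\min(h^2,169M^2)$. Hence

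$$
\|q_j\|_2\le12\sigma^2+78M\|h\|_2\le18\sigma^2,\qquad\|q_j\|_\infty\le C\sigma^2p. \tag{8}
$$

For the last bound, use $M^2\le C\sigma^2p$ if $m\le d^2$, and $\|h\|_\infty^2\le C\sigma^2s^2p/m\le C\sigma^2p$ otherwise.

Finally, every frequency used by the algorithm has modulus at most $z_*:=2K\omega\le4\sqrt{\ell\kappa n}/(300\sigma)$. Thus

$$
\tau:=\frac{72\sigma^2z_*^2}m\le\frac\ell{10},\qquad\frac{z_*^2\eta^2}m\le\frac{C\ell sp}m\le1. \tag{9}
$$

**Step 2: an exact expansion.** Let $\xi_{jS}=\widetilde Y_jZ_S(T_j)-\beta_{jS}$. For $J\subseteq\mathcal I_2$ and $|z|\le z_*$, define

$$
D_{J,S}(z)=e^{\mathrm iz\hat\alpha_S}\prod_{j\notin J}\Big(1+\frac{\mathrm iz\beta_{jS}}m\Big)-e^{\mathrm iz(\alpha_S+r_S)} .
$$

Expanding the product in $U_S$ gives $\check\alpha_S=\sum_JA_{J,S}\prod_{j\in J}\xi_{jS}$, with real coefficients

$$
A_{J,S}=\frac{\omega^{k-1}}{m^k}\Big\{\Phi^{(k)}(y_S)-\sum_lc_l(\mathrm il)^kD_{J,S}(l\omega)\Big\},\qquad k=|J|. \tag{10}
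$$

To bound $D_{J,S}$, put $v_j=z\beta_{jS}/m$. By (9), $\sum_jv_j^2\le1$. Since $|(1+\mathrm iv)e^{-\mathrm iv}-1|\le v^2/2$ for real $v$,

$$
\Big|\prod_{j\notin J}(1+\mathrm iv_j)e^{-\mathrm iv_j}-1\Big|\le e^{\sum_jv_j^2/2}-1\le\sum_jv_j^2 .
$$

Hence $|D_{J,S}(z)|\le\sum_{j\in J}|v_j|+\sum_jv_j^2$. Summing over $S$ and using (9), we obtain

$$
\sum_S|D_{\emptyset,S}(z)|\le1,\qquad\Big(\sum_S|D_{J,S}(z)|^2\Big)^{1/2}\le\frac{kz_*\eta}m+1\le2^k. \tag{11}
$$

**Step 3: the bias.** We have $\mathbb E\check\alpha_S=A_{\emptyset,S}$. By (7), (10), (11) and Lemma A.1,

$$
\omega\sum_S|A_{\emptyset,S}-\alpha_S|\le\sum_{S\in\mathcal S}\Big(\omega|r_S|+\frac\pi2\Big)+\sum_{S\notin\mathcal S}\big(\omega|\alpha_S|+|\Phi(y_S)|\big)+\frac\pi2\le Cs .
$$

So $|\mathbb E\check f(t)-f(t)|\le C\mathcal E$ for every $t$.

**Step 4: the variance.** By (7), $\sum_S\min(1,y_S^2)\le Cs$. For $k=|J|\ge1$, Lemma A.1, (10) and (11) then give

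$$
\sum_SA_{J,S}^2\le\frac C{\omega^2}\Big(\frac{2z_*}m\Big)^{2k}\big(K^2s+d\,\mathbb 1\{k>2K\}\big). \tag{12}
$$

The variables $\Theta_J=\sum_SZ_S(t)A_{J,S}\prod_{j\in J}\xi_{jS}$ are orthogonal and sum to $\check f(t)$. Put $F_J=\sum_SZ_S(t)A_{J,S}Z_S$, and multiply slates coordinatewise. Because characters are multiplicative, $\Theta_J$ is the image of

$$
F_J\Big(\prod_{j\in J}T_j\Big)\prod_{j\in J}\widetilde Y_j
$$

under the orthogonal projection $\prod_{j\in J}(\mathrm{Id}-\mathbb E_j)$, where $\mathbb E_j$ integrates out unit $j$. Let $q_J$ be the convolution of $(q_j)_{j\in J}$ with respect to $u$. Then

$$
\mathbb E\Theta_J^2\le\int q_JF_J^2\,du\le\|q_J\|_\infty\sum_SA_{J,S}^2 .
$$

For $k=1$, (8) gives $\|q_J\|_\infty\le C\sigma^2p$. For $k\ge2$, apply Cauchy–Schwarz to two factors and bound the $L^1$ norms of the others by their $L^2$ norms. This gives $\|q_J\|_\infty\le(18\sigma^2)^k$. There are at most $m^k/k!$ sets of size $k$, so (12) yields

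$$
\mathrm{Var}\,\check f(t)\le\frac C{\omega^2}\Big(pK^2s\,e^\tau+d\sum_{k>2K}\frac{\tau^k}{k!}\Big).
$$

Since $d^{1/4}\le s\le d$, we have $e^\ell\le es^2$, so $e^\tau\le Cs^{1/5}$ by (9). Also $pK^2\le Cp^3\le Cs^{3/10}$. The first term in the parentheses is thus at most $Cs^{3/2}$.

If $s^2\ge d$, the second term is at most $de^{\ell/2}\le Cs\sqrt d$. If $s^2<d$, then $K\ge\ell$, and it is at most $de^{-2K+e\tau}\le de^{-\ell}\le s^2$. In both cases,

$$
\mathrm{Var}\,\check f(t)\le C\mathcal E^2\min\big(1,\sqrt d/s\big). \tag{13}
$$

Step 3 and Chebyshev's inequality at level $\delta/2$ prove (a).

**Step 5: all slates at once.** If $s\le d^{1/2-\epsilon}$, then $\psi^2\ge2\epsilon\log d$, and (5) proves (b).

If $s\ge d^{1/2+\epsilon}$, put $J_0=2\lceil1/\epsilon\rceil+1$. Run the algorithm at level $\delta/J_0$ on $J_0$ disjoint groups of $\lfloor n/J_0\rfloor$ units. The events of Step 0 hold for all groups with probability at least $1-\delta/2$. Given the retained sets and the first folds, the runs are independent.

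By Step 3 and (13), for $C'=C'(\delta,\epsilon)$ large enough, each run errs at a given $t$ by more than $C'\mathcal E$ with probability at most $\delta2^{-J_0-1}d^{-\epsilon}$. The median errs by this much only if at least $(J_0+1)/2\ge1/\epsilon$ runs do. That has probability at most $\delta/(2d)$. A union bound over $t$ finishes the proof. ∎

### A.5. Proof of Theorem 5.4

It suffices to prove the bound for each of the two terms separately. Sign changes and permutations of coordinates preserve $\mathcal M$, so assume that $t'=\mathbf 1$ and $t_p=-1$. Let $\pi$ equal $\kappa/d$ on slates with last coordinate $1$, and $(2-\kappa)/d$ on the others.

We use Le Cam's bound in the following form. Suppose that two priors on $\mathcal M$ are supported on $\{\theta\ge\theta_0\}$ and $\{\theta\le-\theta_0\}$, and that their data laws are within $1/3$ in total variation. Then every estimator errs by at least $\theta_0$ with probability at least $1/3$ at some member of $\mathcal M$.

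Steps 1–4 treat the stochastic term, and Step 5 treats the bias term.

**Step 1: a prior made of blocks.** Put

$$
B=\lceil s/\sqrt d\,\rceil,\qquad\mu=\frac s{50Bd},\qquad d'=d/2 .
$$

Then $d'\mu^2\le1/5000$. If $s^2<d$, take $\nu=1$ and $\gamma=\ell/2$. Otherwise let $\nu$ be the smallest odd integer that is at least $2\ell$, and take $\gamma=1/(4e\nu)$. In the latter case $B^2\le4e^{\ell-1}\le4^\ell$. So in both cases

$$
B^2\le2^\nu,\qquad\nu\le4(1+\log s),\qquad\gamma\nu^2\le Cp,\qquad a:=\sqrt{\frac\gamma{2\kappa n}}\ge\frac{c\,\psi}{\sqrt{\kappa n}}.
$$

Let $V_{rS}$, for $r\le B$ and $S\subseteq[p-1]$, be independent copies of the variable in Lemma A.2. On $\{-1,1\}^{p-1}$ define

$$
H_r=a\sum_SV_{rS}Z_S,\qquad H=\sum_rH_r,\qquad F=a\sum_{r,S}(V_{rS}+\mu)Z_S .
$$

Since $\sum_SZ_S$ vanishes off $\mathbf 1$, we have $F=H$ there, while $F(\mathbf 1)=H(\mathbf 1)+as/100$.

For fixed $e_r\in\{0,\pm1\}$, each value of $\sum_re_rH_r$ is a sum of independent centered terms bounded by $a\nu$, with total variance at most $a^2s\nu$. The condition $\kappa n\ge Csp^3$ makes $a^2s\nu+a\nu$ an arbitrarily small multiple of $1/p$. Bernstein's inequality and a union bound give

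$$
\mathbb P\Big(\Big\|\sum_re_rH_r\Big\|_\infty>\frac12\Big)\le d^{-4}. \tag{14}
$$

Let $\Lambda=\sum_SV_SV'_S$ be the inner product of two independent blocks, and let $\Gamma=\mathbb Ee^{2\gamma\Lambda}$. We claim that

$$
\Gamma\le1.002. \tag{15}
$$

Indeed, $\Gamma=\big(1+\sum_{k\ge2}(2\gamma)^k(\mathbb EV^k)^2/k!\big)^{d'}$. If $s^2<d$, then $|\mathbb EV^k|\le\mu$ and $\log\Gamma\le d'\mu^2e^\ell=e/5000$. Otherwise Lemma A.2 and $k^k\le e^kk!$ give $\log\Gamma\le16d'\mu^2\sum_{k\ge2}(2e\gamma\nu)^k\le8/5000$.

Moreover, $\mathbb E\Lambda^k=\sum_{S_1,\dots,S_k}(\mathbb EV_{S_1}\cdots V_{S_k})^2\ge0$. This vanishes for odd $k\le\nu$, since every monomial then contains an odd power of order at most $\nu$.

**Step 2: reversing one block.** Write $T_j=(v_j,T_{jp})$. Let $\mathbb Q$ be the law under which the $T_j$ are independent with law $\pi$ and the $y_j=Y_j/\sigma$ are independent fair signs. For any function $\phi$ on $\{-1,1\}^{p-1}$, put

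$$
\mathcal L_\phi=\prod_{j=1}^n\big(1+y_j\,\phi(v_j)\,\mathbb 1\{T_{jp}=1\}\big).
$$

Then $\int\mathcal L_\phi\mathcal L_{\phi'}\,d\mathbb Q=(1+\frac\kappa2\langle\phi,\phi'\rangle)^n$, with the inner product taken under the uniform law. Let $P_\phi$ have $\mathbb Q$-density $\mathcal L_\phi$ if $\|\phi\|_\infty\le1$, and let $P_\phi=\mathbb Q$ otherwise.

With $\mathbb E$ denoting expectation over the prior, the properties of $\Lambda$ give

$$
\big\|\mathbb E(\mathcal L_{2H_r}-\mathcal L_{-2H_r})\big\|^2_{L^2(\mathbb Q)}=4\sum_{k\text{ odd}}\binom nk\Big(\frac\gamma n\Big)^k\mathbb E\Lambda^k\le4\cdot2^{-\nu}(\Gamma-1).
$$

Let $\mathcal A_r=\{\|H_r\|_\infty\le1/2\}$. Introduce an independent copy of $H_r$ and apply Cauchy–Schwarz and (14). This gives

$$
\big\|\mathbb E[\mathbb 1_{\mathcal A_r^c}\mathcal L_{\pm2H_r}]\big\|^2_{L^2(\mathbb Q)}\le d^{-4}\big(\mathbb E(1+\gamma\Lambda/n)^{2n}\big)^{1/2}\le d^{-4}\,\Gamma^{1/2},
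$$

where the last step uses $\mathbb E\Lambda^k\ge0$. Consequently

$$
\frac12\big\|\mathbb E[\mathbb 1_{\mathcal A_r}(\mathcal L_{2H_r}-\mathcal L_{-2H_r})]\big\|_{L^1(\mathbb Q)}\le\sqrt{2^{-\nu}(\Gamma-1)}+2d^{-2}. \tag{16}
$$

**Step 3: reversing all blocks.** We pass from $H$ to $-H$ one block at a time. The $r$th move replaces $O_r+H_r$ by $O_r-H_r$, where $O_r=\sum_{r'>r}H_{r'}-\sum_{r'<r}H_{r'}$ is independent of $H_r$.

Fix $O_r$ with $\|O_r\|_\infty\le1/2$, and consider the following Markov kernel. For each $j$ with $T_{jp}=1$, it keeps $y_j$ with probability $1/2$, and otherwise replaces $y_j$ by a sign of mean $2O_r(v_j)$. The kernel does not depend on $H_r$, and on $\mathcal A_r$ it maps $P_{\pm2H_r}$ to $P_{O_r\pm H_r}$.

Markov kernels contract total variation. So the $r$th move changes the mixture by at most the right side of (16), plus $2d^{-4}$ for the two exceptional events bounded in (14). Summing over $r$, and using (15), $B^2\le2^\nu$ and $B\le2\sqrt d$, we get

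$$
\mathrm{TV}(\mathbb EP_H,\mathbb EP_{-H})\le\sqrt{0.002}+8d^{-3/2}\le0.05 .
$$

**Step 4: returning to the sparse model.** Let $\Omega$ be the event that $F$ has at most $s/2$ nonzero coefficients, $\|H\|_\infty\le1/2$, and $F(\mathbf 1)\ge as/200$.

The expected number of nonzero coefficients is at most $3\mu Bd'=0.03s$. By Markov's inequality, (14) and Chebyshev's inequality,

$$
\mathbb P(\Omega^c)\le0.06+d^{-4}+200^2\nu/s\le0.08
$$

for $s\ge C$. Draw $F$ conditionally on $\Omega$, and define the two priors by

$$
f=f_1=\dots=f_n=\pm\sigma F(v)\,\frac{1+e}2\qquad\text{at the slate }(v,e).
$$

At the slate $\mathbf 1$ the outcome is noiseless. At every other slate it takes the values $\pm\sigma$ with the prescribed mean, so the noise has variance proxy $\sigma^2$ by Hoeffding's lemma. These models lie in $\mathcal M$, and they have $\pm\theta\ge\sigma as/200$.

Their data laws agree with $P_{\pm H}$ unless some $T_j=\mathbf 1$, which has probability at most $\kappa n/d\le0.01$. The two mixtures are therefore within $0.05+2(0.08)+2(0.01)<1/3$ of each other. Le Cam's bound gives the term $c\sigma s\psi/\sqrt{\kappa n}$.

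**Step 5: the bias term.** Put $r=\lfloor\log_2s\rfloor$, $q=\lceil\log_2(100\kappa n)\rceil\le p$ and $k=\lceil q/r\rceil$. Then $k\le C\log(\kappa n)/\log s$, so it suffices to prove a lower bound of order $b2^{r/2}/k$. All outcomes in this step are noiseless.

If $2^{r/2}<4k$, take $f_j=0$ and $f=\pm bZ_{\{p\}}$. The two data laws coincide and $\theta=\pm2b$, which suffices.

Otherwise we use the classical dual BCH construction. Let $v$ now denote the last $q$ coordinates of a slate. Since $q\le rk$, there is an injective group homomorphism $v\mapsto(y_1,\dots,y_k)$ from $\{-1,1\}^q$ to $\mathbb F_{2^r}^k$. Define

$$
F(v)=\sum_{z\in\mathbb F_{2^r}}(-1)^{\mathrm{Tr}(y_1z+y_2z^3+\dots+y_kz^{2k-1})}.
$$

This is a sum of $2^r\le s$ Walsh characters, and $F(\mathbf 1)=2^r$. Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38) states that $|\sum_z(-1)^{\mathrm{Tr}P(z)}|\le(\deg P-1)2^{r/2}$ for every polynomial $P$ of odd degree over $\mathbb F_{2^r}$. Hence $|F(v)|\le2k\,2^{r/2}$ for $v\ne\mathbf 1$.

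Let $S_1,\dots,S_n$ be independent uniform subsets of the last $q$ coordinates. Define the two priors by

$$
f=\pm\frac{b\,F}{4k\,2^{r/2}},\qquad f_j=Z_{S_j}f .
$$

Each $f_j$ has at most $s$ nonzero coefficients. It equals $f$ where $v=\mathbf 1$, and elsewhere both functions are bounded by $b/2$. So these models lie in $\mathcal M$. Since $t_p=-1$,

$$
\pm\theta\ge\frac{b2^{r/2}}{4k}-\frac b2\ge\frac{b2^{r/2}}{8k}.
$$

Whenever the last $q$ coordinates of $T_j$ are not all one, $Z_{S_j}(T_j)$ is a fair sign, independently over $j$. The two data laws therefore agree outside an event of probability at most $n\kappa2^{-q}\le0.01$. Le Cam's bound completes the proof. ∎
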